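\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bfseries The Limits of Temporal Lifting at a Navier--Stokes Singularity:\\
the Exponent $1/4$ and the Gevrey Index $2$}

\bigskip
\begin{minipage}{0.85\textwidth}\small
\textbf{Abstract.} Temporal lifting seeks a change of time that makes a singular Navier--Stokes trajectory on $\T^3$ smooth. We prove that at any blowup, a clock that vanishes to order $p$ yields at most $p(1-2s)/4$ time derivatives in $H^s$, for every $s<1/2$. For the physical clock this is a scale-invariant regularity criterion: blowup at time $T$ forces
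\[
\limsup_{t\uparrow T}\,(T-t)^{-1/4}\|u(t)-u(T)\|_{L^2}\ge\eps_0>0 .
\]
The energy criterion of Farwig, Kozono and Sohr gives the H\"older threshold $1/2$ in place of $1/4$. For arbitrary clocks we find the exact Gevrey threshold at a Type~I blowup: one explicit clock reaches every index above $2$, and no clock reaches index $2$. The same threshold holds at the initial time for generic $C^\infty$ data.

\medskip
\textbf{MSC 2020 codes:} 35Q30; 76D05; 35B44; 35B65; 26E10.
\end{minipage}
\end{center}

\tableofcontents

\section{Introduction}

A solution of the Navier--Stokes equations on $\T^3=\mathbb{R}^3/\mathbb{Z}^3$ traces a curve in function space, and physical time is only one parameter along it. Camlin~\cite{Ca} proposes to choose another, $t=\varphi(\tau)$, so that the \emph{lift} $U=u\circ\varphi$ is smooth even at singular times. The theorem in~\cite{Ca} treats clocks with $0<c\le\varphi'\le C$, and asserts that they preserve the energy inequality and the standard blowup criteria. It does not prove a gain in smoothness.

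How much smoothness can a clock produce? In celestial mechanics it can produce a great deal: Sundman's clock, which vanishes to third order, makes a binary collision analytic~\cite{Su}. The question has concrete content for fluids, since blowup with a smooth force has been announced~\cite{OA,LR}.

We show that the Navier--Stokes equations admit no such regularization, and we measure what remains possible.

\subsection{Temporal Lifting as a Finite Gain of Regularity}

There are three results.

(i) At every blowup, with or without a smooth force, a clock of order $p$ gives at most $p(1-2s)/4$ derivatives in $H^s$ (Theorem~\ref{thm:order}). The clocks in the theorem of~\cite{Ca} have $p=1$, so their lifts are not H\"older continuous in $L^2$ with any exponent above $1/4$. A smooth clock whose lift is $C^\infty$ in some Sobolev space must be infinitely flat at the singular time.

(ii) At an unforced Type~I blowup, flat clocks do give $C^\infty$ lifts. A lift of Gevrey index $\sigma$ exists if and only if $\sigma>2$ (Theorem~\ref{thm:gevrey}). The same theorem shows that $p/4$ is the exact threshold in $L^2$ at any blowup that occurs at Leray's minimal rate.

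(iii) The Gevrey threshold is attained by actual solutions: it holds at $t=0$ for generic smooth data (Theorem~\ref{thm:initial}).

\subsection{Earlier work and motivation}

The closest predecessor of (i) is the criterion of Farwig, Kozono and Sohr~\cite{FKS}, stated on bounded domains: a weak solution with the strong energy inequality is regular if its kinetic energy is H\"older continuous with exponent above $1/2$. In terms of the trajectory, this gives regularity when $u\in C^\beta_tL^2_x$ with $\beta>1/2$. Theorem~\ref{thm:order} needs only $\beta>1/4$, and it covers the whole critical line $2\beta+s=1/2$, $\beta>0$. The endpoint $\beta=0$ is continuity in a critical space, which is known to suffice even in $B^{-1}_{\infty,\infty}$~\cite{CS}. Chemin and Planchon~\cite{CP} go in the opposite direction, from critical spatial bounds to H\"older regularity in time. Leslie and Shvydkoy~\cite{LS} prove the energy equality at a Type~I blowup. We need a version with a rate, which we prove directly.

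Smoothing a real function by a change of variable is studied in~\cite{LP}. We know of no earlier Gevrey threshold of this kind for a parabolic flow. Several tools are borrowed: an energy estimate for the rough part of a solution in the manner of Calder\'on~\cite{Cal}, the double exponential substitution of Takahasi and Mori~\cite{TM}, propagation of smallness from quasianalytic function theory~\cite{Ba}, and the use of the Schwarz lemma to bound a commutator, as in~\cite{IS}.

\section{Preliminaries}

\subsection{Function Spaces and Navier--Stokes Equations}

All vector fields have mean zero. Let $\Lambda=(-\Delta)^{1/2}$, let $\|\cdot\|$ be the $L^2$ norm, and put $\|w\|_{H^s}=\|\Lambda^sw\|$. We write $w_{\le K}$ and $w_{>K}$ for the orthogonal projections onto $\Lambda\le K$ and $\Lambda>K$. For $N$ a power of $2$ we put $w_N=w_{\le N}-w_{\le N/2}$. Then $\|w_N\|_{L^\infty}\le CN^{3/2}\|w_N\|$ and $\|\nabla w_N\|_{L^\infty}\le CN^{5/2}\|w_N\|$.

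After normalizing the viscosity, the equations are
\begin{equation}
\partial_tu+(u\cdot\nabla)u+\nabla P-\Delta u=f,\qquad\nabla\cdot u=0,
\end{equation}
with $f$ smooth on $\T^3\times[0,T]$. We use the standard local theory~\cite{RRS}. A solution \emph{blows up at $T$} if it is smooth on $[0,T)$ and has no smooth extension to $[0,T]$. The energy bound and the embedding $L^1\subset H^{-2}$ show that $u$ is Lipschitz in time with values in $H^{-3}$. Hence $u(T)$ exists as a weak $L^2$ limit.

At a blowup, $y=\|\nabla u\|^2$ tends to infinity and satisfies $y'\le Cy^3+C\|f\|^2$. This gives Leray's bound~\cite{Le}
\begin{equation}\label{eq:leray}
\|\nabla u(t)\|\ge c_0(T-t)^{-1/4}\qquad\text{for $t$ near $T$},
\end{equation}
with an absolute constant $c_0>0$. The blowup has \emph{Leray's rate} if $\|\nabla u(t)\|\le C(T-t)^{-1/4}$. It is of \emph{Type~I} if $\|u(t)\|_{L^\infty}\le M(T-t)^{-1/2}$. The first property implies the second, because $\|u(t+\delta)\|_{L^\infty}\le C\delta^{-1/4}\|\nabla u(t)\|$ for $\delta\le c\|\nabla u(t)\|^{-4}$. We use these two notions only for $f=0$.

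\begin{lemma}[Analyticity]\label{lem:an}
Let $f=0$, $t_*\in\{0,T\}$ and $h=|t-t_*|$. Suppose that $u$ is smooth on $(0,T)$ and $\|u(t)\|_{L^\infty}\le Mh^{-1/2}$, where $M\ge1$. There are $\kappa\in(0,1)$ and $C$, depending only on $M$, such that whenever $t>h/2$:
\begin{enumerate}
\item[(a)] $u$ extends holomorphically to $|z-t|\le\kappa h$, with $\|u(z)\|\le Ch^{-1/2}$;
\item[(b)] $\|e^{\kappa\sqrt h\Lambda}u(t)\|\le Ch^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $u$ as a mild solution on $\mathbb{R}^3$. By~\cite[Theorem 3.1]{DZ}, a mild solution bounded by $m$ on $\mathbb{R}^3\times[0,1]$ satisfies $t^n\|\partial_t^nu(t)\|_{L^\infty}\le C(m)^{n+1}n^n$. Rescaling $[t-h/2,t]$ to unit length gives $\|\partial_t^nu(t)\|_{L^\infty}\le C^{n+1}n!\,h^{-n-1/2}$, and hence (a).

By~\cite{Gu}, the mild solution with data bounded by $m$ extends, at time $\delta\le cm^{-2}$, to the strip $|\operatorname{Im}x|\le c\sqrt\delta$, where it is bounded by $Cm$. Start at time $t-\delta$, with $\delta$ a small multiple of $h/M^2$. Parseval's identity on complex translates of $\T^3$ gives (b).
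\end{proof}

\subsection{Temporal Lifting}

A \emph{clock} is an increasing homeomorphism $\varphi:[0,1]\to[0,T]$, and the corresponding \emph{lift} is $U=u\circ\varphi$. The lifted interval is compact, so the singular time is actually reached. The clock has \emph{order} $p\ge1$ if it is $C^1$ near $\tau=1$ and satisfies there
\[
c_\varphi(1-\tau)^{p-1}\le\varphi'(\tau)\le C_\varphi(1-\tau)^{p-1},\qquad c_\varphi>0 .
\]
A smooth clock either has finite order or is infinitely flat at $\tau=1$. (The coefficient of $\partial_\tau U$ in the lifted equation is $1/\varphi'$, although it is printed as $\varphi'$ in~\cite{Ca}. We do not use that equation.)

For noninteger $r$, $C^r$ denotes the H\"older class. A curve in $H^s$ has \emph{Gevrey index} $\sigma$ on an interval if $\|U^{(n)}\|_{H^s}\le C^{n+1}n!^\sigma$ there for all $n\ge0$.

\begin{lemma}[Explicit Lifts]\label{lem:up}
In the setting of Lemma~\ref{lem:an}, let $v(h)$ be the solution at distance $h$ from $t_*$. Suppose that $\|v(h)-v(0)\|\le Ch^\gamma$ with $\gamma>0$.
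\begin{enumerate}
\item[(a)] For $\psi_*(\eta)=T\exp(e-e^{1/\eta})$, the curve $V=v\circ\psi_*$ is smooth on $[0,\frac12]$, and
\begin{equation}\label{eq:up}
\|V^{(n)}\|\le C^{n+1}\,n!^2\,\log^{2n}(n+2).
\end{equation}
\item[(b)] For $p\ge1$, the curve $\eta\mapsto v(T\eta^p)$ is in $C^r([0,\frac12];L^2)$ for every $r<p\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\gamma'\in(0,\gamma)$. The function $\|v(z)-v(0)\|$ is at most $Ch^{-1/2}$ on the disc $|z-h|\le\kappa h$, and at most $Ch^\gamma$ on its real diameter. In each half disc, the harmonic measure of the diameter tends to $1$ at the center. By the two-constants theorem there is $\kappa'>0$, independent of $h$, such that
\[
\|v(z)-v(0)\|\le Ch^{\gamma'}\qquad\text{for }|z-h|\le\kappa'h .
\]

(a) Put $L=e^{1/\eta}$. If $|\zeta-\eta|\le\rho\eta^2/L$ and $\rho$ is small, then $|e^{1/\zeta}-L|\le4\rho$, and so $|\psi_*(\zeta)/\psi_*(\eta)-1|\le\kappa'$. Cauchy's estimate gives
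\[
\|V^{(n)}(\eta)\|\le C\,n!\,(\rho^{-1}L\log^2L)^ne^{-\gamma'L}\qquad(n\ge1).
\]
Each derivative tends to zero as $\eta\to0$, so $V$ is smooth up to $0$. With $x=L/(n+2)$ we have $\log L\le(1+x)\log(n+2)$. Therefore
\[
(L\log^2L)^ne^{-\gamma'L}\le\big[(n+2)\log^2(n+2)\,x(1+x)^2e^{-\gamma'x}\big]^n,
\]
which proves~\eqref{eq:up}.

(b) Cauchy's estimate on discs of radius $\rho\eta$ bounds the $n$th derivative of $v(T\eta^p)-v(0)$ by $C_n\eta^{p\gamma'-n}$ for all $n\ge0$. This gives $C^r$ for $r<p\gamma'$, and $\gamma'<\gamma$ was arbitrary.
\end{proof}

The next lemma says that activity at the parabolic frequency $h^{-1/2}$, over sufficiently many scales, rules out Gevrey index $2$ in every clock.

\begin{lemma}[Gevrey Obstruction]\label{lem:low}
Given $\kappa,h_1\in(0,1)$, $B,C_0\ge1$ and $s\le0$, there is $h_2\in(0,h_1)$ with the following property. Let $\psi:[0,1]\to[0,\bar h]$ be an increasing homeomorphism with $\psi(\frac12)\ge h_1$. Then no curve $v:[0,\bar h]\to L^2$ satisfies all of
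\begin{align}
\|e^{\kappa\sqrt h\Lambda}v(h)\|&\le C_0h^{-1/2}&&(0<h\le\bar h),\tag{A}\\
\|v(h)_{>\kappa h^{-1/2}}\|_{H^4}&\ge h^B&&(h_2\le h\le h_1),\tag{B}\\
\sup_{[0,1]}\|(v\circ\psi)^{(n)}\|_{H^s}&\le C_0^{n+1}n!^2&&(n\ge0).\tag{C}
\end{align}
\end{lemma}

\begin{proof}
Suppose that all three hold, with $h_2$ to be chosen. Constants and smallness conditions below depend only on $\kappa,h_1,B,C_0,s$. By (A), $\|v(h)\|_{H^{8-s}}$ is bounded by a power of $1/h$ for small $h$. Since $\|w\|_{H^4}^2\le\|w\|_{H^s}\|w\|_{H^{8-s}}$, there is $B'$ such that (B) holds, for small $h\ge h_2$, with the $H^s$ norm and the exponent $B'$.

Fix a small $h$ and put
\[
L=\log(1/h),\qquad h'=h/L^4,\qquad\eta=\psi^{-1}(h),\qquad\eta'=\psi^{-1}(h').
\]
Suppose that $h'\ge h_2$. Let $g$ be the projection of $v\circ\psi$ onto $\Lambda>\kappa/\sqrt{h'}$. It satisfies (C), and
\begin{equation}\label{eq:g}
\|g(\eta')\|_{H^s}\ge e^{-2B'L},\qquad\sup_{[\eta,1]}\|g\|_{H^s}\le C_0e^{L/2-\kappa^2L^2}.
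\end{equation}
Set $n=\lceil3B'L\rceil$ and $\delta=1/(2eC_0n^2)$. The nodes $\eta+l\delta$, $0\le l<n$, lie in $[\eta,1]$, because $\eta\le\frac12$.

Assume that $\eta-\eta'\le n\delta$. Then every node is within $2n\delta$ of $\eta'$. The Lagrange basis polynomials at $\eta'$ have absolute sum at most
\[
\sum_{l=0}^{n-1}\frac{(2n)^{n-1}}{l!\,(n-1-l)!}=\frac{(4n)^{n-1}}{(n-1)!}\le e^{4n}.
\]
The interpolation remainder is at most $(2n\delta)^nC_0^{n+1}n!\le C_0e^{-n}$. Hence
\[
\|g(\eta')\|_{H^s}\le C_0e^{4n+L/2-\kappa^2L^2}+C_0e^{-3B'L},
\]
which contradicts~\eqref{eq:g} for large $L$. Therefore $\eta-\eta'>n\delta\ge c/L$.

Iterate the step $h\mapsto h'$ from a fixed small starting value. The logarithms satisfy $L_{i+1}=L_i+4\log L_i$, so
\[
\sum_i\frac1{L_i}=\sum_i\frac{L_{i+1}-L_i}{4L_i\log L_i}\ge\int_{L_0}^\infty\frac{dL}{4L\log L}=\infty .
\]
Stop when $\sum c/L_i>1$, and let $h_2$ be the last value of $h'$. The intervals $(\eta',\eta)$ are disjoint and lie in $[0,1]$, a contradiction.
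\end{proof}

\section{Main Theorems}

\begin{theorem}[Finite-Order Barrier Theorem]\label{thm:order}
Let $u$ blow up at $T$, let $s<\frac12$, and put $\alpha=(1-2s)/4$. Let $\varphi$ be a clock of order $p$. For every polynomial $Q$ of degree at most $d$ with coefficients in $H^s$,
\begin{equation}\label{eq:main}
\limsup_{\tau\uparrow1}\frac{\|U(\tau)-Q(1-\tau)\|_{H^s}}{(T-\varphi(\tau))^{\alpha}}\ge\eps_0,
\end{equation}
where $\eps_0>0$ depends only on $s$, $p$, $d$ and $C_\varphi/c_\varphi$. Consequently
\[
U\notin C^r([0,1];H^s)\qquad\text{for }r>p(1-2s)/4 .
\]
In particular, there is an absolute constant $\eps_0>0$ such that
\begin{equation}\label{eq:quarter}
\limsup_{t\uparrow T}\,(T-t)^{-1/4}\|u(t)-u(T)\|_{L^2}\ge\eps_0 .
\end{equation}
\end{theorem}

\begin{proof}
The second assertion follows from~\eqref{eq:main} and Taylor's formula, since $T-\varphi(\tau)\asymp(1-\tau)^p$. The third is the case $s=0$, $\varphi(\tau)=T\tau$, $Q=u(T)$.

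To prove~\eqref{eq:main}, we show that a better approximation leaves too little energy at high frequencies to pay for the dissipation. Write
\[
v(h)=u(T-h),\qquad\eta(h)=1-\varphi^{-1}(T-h),\qquad D(h)=\int_0^h\|\nabla v\|^2=R(h)^2h^{1/2},
\]
and $Q(\eta)=\sum_iq_i\eta^i$. Suppose that for some $\eps\in(0,c_0]$ and $\bar h>0$,
\begin{equation}\label{eq:hyp}
\|v(h)-Q(\eta(h))\|_{H^s}\le\eps h^\alpha\qquad(0<h\le\bar h).
\end{equation}
Then $q_0=v(0)$. Decrease $\bar h$ so that the order condition and~\eqref{eq:leray} hold on this interval. In particular, $R(h)\ge c_0$. Below, $C$ depends only on $s,p,d,C_\varphi/c_\varphi$. The constant $C_*$ may also depend on $u,f,\eps,\bar h$, but not on the index $j$ introduced next.

\smallskip
\emph{Step 1: choice of scales.} After decreasing $\bar h$ again, there are $a_j\to0$ such that
\begin{equation}\label{eq:record}
R(h)\le2R(a_j)\qquad(a_j\le h\le\bar h).
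\end{equation}
Indeed, if $R$ is unbounded near $0$, let $a_j$ maximize it on $[1/j,\bar h]$. Otherwise let $R_*=\limsup_{h\to0}R(h)$. Arrange that $R\le\frac43R_*$ on $(0,\bar h]$, and choose $a_j$ with $R(a_j)\ge\frac23R_*$.

Take $j$ large, write $a=a_j$, and define
\[
\mu=\big(R(a)/\eps\big)^{1/(1-s)},\qquad A=R(a)\mu^{-1/2}=\eps\mu^{2\alpha},\qquad N_1=\mu\bar h^{-1/2}.
\]
Let $N_0$ be the largest power of $2$ not exceeding $\mu(2a)^{-1/2}$. Then $N_1\le N_0$, and
\begin{equation}\label{eq:par}
\mu\ge(c_0/\eps)^{1/(1-s)}\ge1,\qquad\eps\le A\le C_*a^{-1/4},\qquad D(a)=\mu A^2a^{1/2}\ge c_0^2a^{1/2}.
\end{equation}
By~\eqref{eq:record}, $D(2a)\le CD(a)$. Hence
\begin{equation}\label{eq:high}
\frac1a\int_0^{2a}\|v_{>N_0}\|^2\,dh\le\frac{D(2a)}{aN_0^2}\le\frac{CA^2}{N_0}.
\end{equation}

\smallskip
\emph{Step 2: time regularity gives space regularity.} For $0<b\le\bar h$ set
\[
\beta_N(b)=N^{-1}R(b)b^{-1/4}+\eps N^{-s}b^\alpha .
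\]
By~\eqref{eq:hyp} and the definition of $R$, the root mean square of $\|Q(\eta(h))_N\|$ over $h\in(0,b)$ is at most $C\beta_N(b)$. Under the substitution $\eta(h)=\theta\eta(b)$, the measure $dh/b$ is comparable to $\theta^{p-1}d\theta$ on $(0,1)$. The Gram matrix of $1,\theta,\dots,\theta^d$ for the latter measure is positive definite. This gives the first of the following bounds, and~\eqref{eq:hyp} then gives the second:
\begin{equation}\label{eq:coef}
\sum_i\|(q_i)_N\|\,\eta(b)^i\le C\beta_N(b),\qquad\sup_{0\le h\le b}\|v_N(h)\|\le C\beta_N(b).
\end{equation}
For $N\le N_0$ choose $b_N=\min\{\mu^2N^{-2},\bar h\}$, which is at least $2a$, and write $\beta_N=\beta_N(b_N)$. Using~\eqref{eq:record} and $s+2\alpha=\frac12$, we find
\begin{equation}\label{eq:beta}
\beta_N\le\begin{cases}3AN^{-1/2},&N_1\le N\le N_0,\\[2pt] AN^{-1/2}(N/N_1)^{2\alpha}+C_*N^{-1},&N<N_1 .\end{cases}
\end{equation}

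\smallskip
\emph{Step 3: the case $s\ge-\frac32$.} Let $K$ be the largest power of $2$ not exceeding $(2a(1+A))^{-1/2}$. Then $K\le N_0$, and $K\to\infty$ as $j\to\infty$ by~\eqref{eq:par}. Sum the bounds~\eqref{eq:coef} and~\eqref{eq:beta} over $N$, and use~\eqref{eq:high} above $N_0$. For large $j$ and $h\le2a$ this gives
\begin{gather*}
\|v_{\le K}\|_{L^\infty}\le CAK,\qquad\|\nabla v_{\le K}\|_{L^\infty}\le CAK^2,\qquad\|\nabla v_{\le K}\|\le CAK^{1/2},\\
\frac1a\int_0^{2a}\|v_{>K}\|^2\,dh\le\frac{CA^2}{K}.
\end{gather*}
The terms $C_*N^{-1}$ contribute at most $C_*K^{1/2}$, $C_*K^{3/2}$, $C_*\log K$ and $C_*K^{-2}$ to these four quantities. They have been absorbed, using $A\ge\eps$ and $K\to\infty$.

The high frequencies satisfy
\[
\frac12\frac d{dt}\|u_{>K}\|^2+\|\nabla u_{>K}\|^2=-\langle(u\cdot\nabla)u_{\le K},u_{>K}\rangle+\langle f,u_{>K}\rangle .
\]
The nonlinear term is bounded by
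\[
\|\nabla u_{\le K}\|_{L^\infty}\|u_{>K}\|^2+\|u_{\le K}\|_{L^\infty}\|\nabla u_{\le K}\|\,\|u_{>K}\|,
\]
whose integral over $(T-2a,T)$ is at most $CaA^3K$. Choose $h_*\in[a,2a]$ with $\|v_{>K}(h_*)\|^2\le CA^2/K$. Integrate from $T-h_*$ to $T$ and add the dissipation of $u_{\le K}$. The result is
\[
D(a)\le C\Big(\frac{A^2}K+aA^3K+aA^2K\Big)+C_*a\le CA^2(1+A)^{1/2}a^{1/2}+C_*a .
\]
Divide by $D(a)$ and use~\eqref{eq:par}. Since $A^{1/2}/\mu=\eps^{1/2}\mu^{-(2s+3)/4}\le\eps^{1/2}$, letting $j\to\infty$ yields
\[
1\le C(\eps/c_0)^{1/(1-s)}+C\eps^{1/2}.
\]

\smallskip
\emph{Step 4: the case $s<-\frac32$.} Now $\alpha>1$. Since $v$ is Lipschitz in $H^{-3}$, \eqref{eq:hyp} shows that $Q(\eta)-q_0=O(\eta^p)$ in $H^{\min\{s,-3\}}$. Thus $q_i=0$ for $0<i<p$. For $h\le2a$ and $N\le N_0$ we have $(\eta(h)/\eta(b_N))^p\le Ch/b_N$ and $(h/b_N)^\alpha\le h/b_N$. So~\eqref{eq:hyp} and~\eqref{eq:coef} give
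\[
\|v_N(h)-v_N(0)\|\le C\frac{a}{b_N}\beta_N,\qquad\text{and hence}\qquad\|v_N(h)\|^2-\|v_N(0)\|^2\le C\frac a{b_N}\beta_N^2 .
\]
By~\eqref{eq:beta} and $4\alpha>1$,
\[
\sum_{N\le N_0}\frac a{b_N}\beta_N^2\le CaA^2\mu^{-2}(N_0+N_1)+C_*a\le\frac{CA^2}{N_0}+C_*a .
\]
By~\eqref{eq:high}, there is $h_*\in[a,2a]$ with $\|v_{>N_0}(h_*)\|^2\le CA^2/N_0$. The energy identity before $T$ and weak lower semicontinuity at $T$ give
\[
2D(a)\le\|v(h_*)\|^2-\|v(0)\|^2+C_*a\le\frac{CA^2}{N_0}+C_*a\le C\mu^{-2}D(a)+C_*a .
\]
Dividing by $D(a)$ and letting $j\to\infty$ yields $1\le C(\eps/c_0)^{2/(1-s)}$.

\smallskip
In both cases $\eps$ is bounded below in terms of $s,p,d,C_\varphi/c_\varphi$. This proves~\eqref{eq:main}.
\end{proof}

\begin{remark}[Interpretation as a Regularity Criterion]
The scaling $u\mapsto\lambda u(\lambda x,\lambda^2t)$ multiplies the $C^\beta_t\dot H^s_x$ seminorm by $\lambda^{2\beta+s-1/2}$, so $\alpha$ is the critical exponent. Consider a Leray--Hopf solution with the strong energy inequality. From almost every time it coincides with a strong solution until that solution blows up. Hence it is smooth on any open interval $I$ on which $u\in C^\beta(I;H^s)$ with $s<\frac12$ and $2\beta+s>\frac12$. No bound on the velocity or the vorticity is assumed.
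\end{remark}

\begin{theorem}[Gevrey Threshold Theorem]\label{thm:gevrey}
Let $f=0$, and let $u$ have a Type~I blowup at $T$.
\begin{enumerate}
\item[(i)] The lift by the smooth clock $\varphi(\tau)=T-T\exp(e-e^{1/(1-\tau)})$ satisfies~\eqref{eq:up} on $[\frac12,1]$. In particular, it has every Gevrey index $\sigma>2$ there, with values in $L^2$.
\item[(ii)] No lift has Gevrey index $2$ on an interval $[\tau_0,1]$, $\tau_0<1$, with values in any $H^s$.
\item[(iii)] If the blowup has Leray's rate, then the lift by $\varphi(\tau)=T-T(1-\tau)^p$ lies in $C^r([0,1];L^2)$ for every $r<p/4$, and for no $r>p/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $h=T-t$ and $v(h)=u(t)$, and assume $M\ge1$.

\smallskip
\emph{Step 1: decay of the dissipation.} Fix $t<T$ and $\theta\in(0,1)$. Put $w=\Lambda^\theta u(t)$, and consider the entire function
\[
F(\zeta)=\int_{\T^3}\Lambda^\zeta w\cdot(u\cdot\nabla)\Lambda^{-\zeta}w\,dx,
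\]
in which no complex conjugate is taken. It is odd, because $\nabla\cdot u=0$. For $\xi=\operatorname{Re}\zeta\in[0,1]$,
\[
|F(\zeta)|\le\|u\|_{L^\infty}\|w\|_{H^\xi}\|w\|_{H^{1-\xi}}\le\|u\|_{L^\infty}\|w\|\,\|\nabla w\| .
\]
By oddness the last bound holds on the unit disc, and $F(0)=0$. The Schwarz lemma gives $|F(\theta)|\le\theta\|u\|_{L^\infty}\|w\|\|\nabla w\|$. Since $F(\theta)$ is the nonlinear term in the $H^\theta$ energy identity,
\[
\frac d{dt}\|u\|_{H^\theta}^2+\|u\|_{H^{1+\theta}}^2\le\frac{\theta^2M^2}{T-t}\|u\|_{H^\theta}^2 .
\]
Thus $\|u(t)\|_{H^\theta}^2+\int_0^t\|u\|_{H^{1+\theta}}^2\le Ch^{-\theta^2M^2}$. We combine this with $\|\nabla u\|\le\|u\|_{H^\theta}^\theta\|u\|_{H^{1+\theta}}^{1-\theta}$ and H\"older's inequality in time, and take $\theta=1/(2M^2)$. This gives
\begin{equation}\label{eq:window}
\int_{h/2}^{2h}\|\nabla v\|^2\le Ch^{2\gamma},\qquad 2\gamma=\theta-\theta^2M^2=\frac1{4M^2}.
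\end{equation}
At Leray's rate, the same inequality holds directly with $\gamma=\frac14$.

\smallskip
\emph{Step 2: proof of (i) and (iii).} Testing the equation with $\partial_tu$ gives
\[
\|\partial_tu\|^2+\frac d{dt}\|\nabla u\|^2\le\frac{M^2}{T-t}\|\nabla u\|^2 .
\]
By~\eqref{eq:window}, $\|\nabla u\|^2\le Ch^{2\gamma-1}$ at some time in $[T-2h,T-h]$. Gronwall's inequality from that time shows that $\int_{h/2}^h\|v'\|^2\le Ch^{2\gamma-1}$, and so $\int_{h/2}^h\|v'\|\le Ch^\gamma$. Summing over dyadic intervals gives $\|v(h)-v(0)\|\le Ch^\gamma$. Lemma~\ref{lem:up} now proves (i) and the first half of (iii). The second half is Theorem~\ref{thm:order}.

\smallskip
\emph{Step 3: proof of (ii).} We may assume $s\le0$. Restrict the lift to a short final interval and rescale that interval to $[0,1]$, reversing its direction. A lift of index $2$ then gives (C) of Lemma~\ref{lem:low}, and Lemma~\ref{lem:an} gives (A). Both (A) and (B) become weaker as $\kappa$ decreases. So it suffices to prove (B) for some $\kappa$ and all small $h$.

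Let $\omega=\nabla\times u$, and let $X(t)=[\omega(t)]_{1/2}$ be its H\"older seminorm. The Schauder estimate and interpolation give
\[
[\nabla u]_{1/2}\le CX,\qquad\|\nabla u\|_{L^\infty}\le C\|u\|_{L^\infty}^{1/3}X^{2/3}.
\]
The increment $\delta_y\omega(x)=\omega(x+y)-\omega(x)$ solves
\[
\big(\partial_t+u\cdot\nabla_x+\delta_yu\cdot\nabla_y-\Delta_x\big)\delta_y\omega=\delta_y(\omega\cdot\nabla u).
\]
The maximum principle for $|y|^{-1/2}|\delta_y\omega|$ therefore gives, for the upper Dini derivative,
\[
X'\le C\|\nabla u\|_{L^\infty}X\le CM^{1/3}(T-t)^{-1/6}X^{5/3}.
\]
The function $X$ is unbounded, since bounded vorticity excludes blowup. Integrating the inequality for $X^{-2/3}$ up to $T$ yields $X(t)\ge cM^{-1/2}h^{-5/4}$.

Let $S$ be a smooth Fourier cutoff, equal to $1$ for $\Lambda\le\kappa h^{-1/2}$ and to $0$ for $\Lambda\ge2\kappa h^{-1/2}$. Apply Bernstein's inequality to $Su$ and Sobolev embedding to $u-Su$. We obtain
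\[
cM^{-1/2}h^{-5/4}\le X(t)\le C\kappa^{3/2}Mh^{-5/4}+C\|v(h)_{>\kappa h^{-1/2}}\|_{H^4}.
\]
For small $\kappa$, the last norm is at least a constant times $h^{-5/4}$. This proves (B).
\end{proof}

\begin{remark}[Scope of the Sharpness Statements]
Unforced Type~I blowup is neither known to occur nor known to be impossible. Part (iii) shows that the exponent $1/4$ in~\eqref{eq:quarter} cannot be lowered without also excluding blowup at Leray's rate. Parts (i) and (ii) show that the existence of a $C^\infty$ lift places no restriction on a Type~I singularity, whereas a lift of Gevrey index $2$ would exclude one. We have not proved (ii) without the Type~I bound.
\end{remark}

\section{Validation on Smooth Solutions}

The same threshold can be seen on solutions that are known to exist.

\begin{theorem}[Initial Layer Theorem]\label{thm:initial}
Let $f=0$.
\begin{enumerate}
\item[(i)] If $u\in C([0,T];H^2)$ is a solution, then its lift by the clock $\psi_*$ has every Gevrey index $\sigma>2$ on $[0,\frac12]$, with values in $L^2$.
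\item[(ii)] For a residual set of divergence-free data in $C^\infty(\T^3)$, no lift of the local solution has Gevrey index $2$ on an interval $[0,\tau_0]$, $\tau_0>0$, with values in any $H^s$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The solution is bounded, and it is Lipschitz in time with values in $L^2$. Apply Lemma~\ref{lem:up} with $t_*=0$ and $\gamma=1$.

(ii) Let $T_0(u_0)=c(1+\|u_0\|_{H^2})^{-2}$, with $c$ small. On $[0,T_0]$ the solution exists, and $\|u\|_{H^m}\le C_m\|u_0\|_{H^m}$ for every integer $m\ge2$. Let $\mathcal F_k$ be the set of smooth data that admit a clock $\psi$ with
\[
\psi(1)\le T_0(u_0),\qquad\psi(\tfrac12)\ge1/k,\qquad\sup_{[0,1]}\|(u\circ\psi)^{(n)}\|_{H^{-k}}\le k^{n+1}n!^2\quad(n\ge0).
\]
Any datum with a lift of index $2$ near $0$ belongs to some $\mathcal F_k$, as one sees by restricting the lift to a short interval and rescaling. It suffices to show that each $\mathcal F_k$ is nowhere dense.

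Fix a smooth datum $w$, an integer $m\ge2$ and $\eps\in(0,1)$. Let $N_*$ be a large power of $2$. Consider the open set $\mathcal O$ of smooth data $u_0$ with
\[
\|u_0-w\|_{H^m}<3\eps,\qquad\|(u_0)_N\|>\eps N^{-m-1/2}\quad(8\le N\le N_*).
\]
It is nonempty: in each shell where $w$ fails the second condition, add a divergence-free mode of norm $3\eps N^{-m-1/2}$.

For $u_0\in\mathcal O$, Lemma~\ref{lem:an} gives (A) on $(0,T_0]$, with constants independent of $u_0$ and $N_*$. Since $H^m$ is an algebra, Duhamel's formula gives, with the same uniformity,
\[
\|(u(t)-e^{t\Delta}u_0)_N\|\le C\int_0^te^{-(t-t')N^2/4}N^{1-m}\,dt'\le CN^{-m-1}.
\]
Given a small $t\ge16N_*^{-2}$, choose $N$ with $2t^{-1/2}\le N<4t^{-1/2}$. Then
\[
\|u(t)_{>t^{-1/2}}\|_{H^4}\ge\|u(t)_N\|\ge e^{-16}\eps N^{-m-1/2}-CN^{-m-1}.
\]
Thus (B) holds with $B=m$ on $[16N_*^{-2},h_1]$, for some $h_1<1/k$ independent of $u_0$ and $N_*$. Let $h_2$ be given by Lemma~\ref{lem:low}, with $s=-k$ and $C_0\ge k$. Finally choose $N_*$ so that $16N_*^{-2}\le h_2$. The lemma shows that $\mathcal O$ misses $\mathcal F_k$. The $H^m$ balls about $w$ form a neighborhood basis in $C^\infty$, so $\mathcal F_k$ is nowhere dense.
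\end{proof}

\section{Example: The Adaptive Algorithm}

Algorithm~1 of~\cite{Ca} advances lifted time at a rate determined by $\|\nabla u\|$. Consider the power rule
\[
\frac{d\tau}{dt}=(1+\|\nabla u\|)^q,\qquad q\ge0 .
\]
If $q\ge4$, then~\eqref{eq:leray} sends every blowup to $\tau=\infty$, so the singular time is never reached. If $q<4$ and the blowup has Leray's rate, then $d\tau/dt\asymp(T-t)^{-q/4}$. After normalizing the lifted interval, this is a clock of order $p=4/(4-q)$. By Theorem~\ref{thm:order}, its lift has at most $1/(4-q)$ derivatives in $L^2$. No power rule therefore carries such a solution smoothly to its singular time, although the double exponential clock of Theorem~\ref{thm:gevrey} does.

\end{document}
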